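# A short proof of local Stackelberg–Nash controllability for a one-dimensional Stefan problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Stackelberg–Nash controllability theorem of de Carvalho, Silva, de Sousa-Neto and Vieira for the one-dimensional Stefan problem. As in their work, the data are small, the targets decay at the final time, the followers' controls are strongly penalized, and the equilibrium is computed with the interface held fixed. We use one explicit spatial weight for which both a Carleman estimate and a weighted energy estimate hold. The followers then become a small perturbation of a scalar heat equation, so no condition on the relative position of the control and observation regions is needed. The regularity up to $t=0$ asserted in the original statement requires an initial state in $W^{3/2,4}$, and we prove it under this necessary condition. All the other conclusions are proved for small initial states in $H^1_0$.

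## 1. Introduction

When a solid melts, the region filled by the liquid is one of the unknowns. In the one-phase Stefan model on a line, this region is

$$Q_\ell=\{(x,t):\ 0<x<\ell(t),\ 0<t<T\}.$$

With three heat sources $f,v_1,v_2$, the temperature satisfies

$$
\begin{cases}
y_t-y_{xx}+a(x,t)y=f\mathbf 1_{\mathcal O}+v_1\mathbf 1_{\mathcal O_1}+v_2\mathbf 1_{\mathcal O_2}&\text{in }Q_\ell,\\
y(0,t)=y(\ell(t),t)=0&\text{in }(0,T),\\
y(\cdot,0)=y_0&\text{in }(0,\ell_0),
\end{cases}\tag{1.1}
$$

and the interface moves according to

$$\ell'(t)=-\frac1\beta\,y_x(\ell(t),t),\qquad \ell(0)=\ell_0.\tag{1.2}$$

Throughout, $T,\beta>0$, $0<\ell^*<\ell_0<B$ and $a\in L^\infty((0,B)\times(0,T))$ are given. The set $\mathcal O\subset(0,\ell^*)$ is open and nonempty. The sets $\mathcal O_1,\mathcal O_2$ and the observation regions $\mathcal O_{1,d},\mathcal O_{2,d}$ are arbitrary measurable subsets of $(0,\ell^*)$.

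With a single control, local null controllability is due to Fernández-Cara, Límaco and de Menezes [9]. Two phases are treated in [3], and controllability to trajectories in [5]. De Carvalho, Silva, de Sousa-Neto and Vieira [7] introduced a version with several objectives:

- **The leader $f$** must bring the temperature to zero at time $T$.
- **The follower $v_i$** tries to keep the temperature near a target $y_{i,d}$ on $\mathcal O_{i,d}$.

To formulate this, fix $y_0$, $f$ and $\ell$. For $v_i\in L^2(\mathcal O_i\times(0,T))$ and constants $\mu_i>0$, set

$$J_i(v_1,v_2)=\frac12\iint_{\mathcal O_{i,d}\times(0,T)}|y-y_{i,d}|^2+\frac{\mu_i}2\iint_{\mathcal O_i\times(0,T)}|v_i|^2,\qquad i=1,2,$$

where $y$ solves (1.1) in $Q_\ell$. As in [7, Remark 1.1], the interface is a parameter of $J_i=J_i(y_0,f,\ell)$ and stays fixed when $v_i$ varies.

**Definition 1.1.** A pair $(v_1,v_2)$ is a *Nash equilibrium* if $v_1$ minimizes $J_1(\cdot,v_2)$ and $v_2$ minimizes $J_2(v_1,\cdot)$.

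Let $Q=(0,1)\times(0,T)$ and, for $p\in\{2,4\}$,

$$X^p=L^p(0,T;W^{2,p}(0,1)\cap W_0^{1,p}(0,1))\cap W^{1,p}(0,T;L^p(0,1)).$$

For a function $u$ on $Q_\ell$, put $\hat u(\xi,t)=u(\xi\ell(t),t)$. We write $u\in X^p_\ell$ when $\hat u\in X^p$, and give $u$ the norm of $\hat u$. Membership in $X^p_\ell$ thus includes the Dirichlet conditions. For $\ell\in C^1([0,T])$, this is the space called $X^p(0,T)$ in [7].

**Theorem 1.1.** *There are constants $\kappa,\mu_0,\varepsilon_0>0$ with the following property. Given any $\tau\in(0,T)$, let*

$$\rho(t)=\exp\Big(\frac{\kappa}{\min\{T-t,\tau\}}\Big).\tag{1.3}$$

*Suppose that $y_0\in H^1_0(0,\ell_0)$ and that*

1. $\mu_1,\mu_2>\mu_0$,
2. $E^2:=\|y_0\|^2_{H^1_0(0,\ell_0)}+\sum_{i=1}^2\|\rho\,y_{i,d}\|^2_{L^2(\mathcal O_{i,d}\times(0,T))}\le\varepsilon_0$.

*Then there exist bounded controls $f,v_1,v_2$ and a solution $(y,\ell)$ of (1.1)–(1.2), with*

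$$\ell\in W^{1,4}(0,T)\cap C^1((0,T]),\qquad \ell^*<\ell<B,\qquad y\in X^2_\ell,\qquad ty\in X^4_\ell,$$

*such that $(v_1,v_2)$ is the unique Nash equilibrium of $J_1(y_0,f,\ell)$, $J_2(y_0,f,\ell)$, and $y(\cdot,T)=0$.*

*If in addition $y_0\in W^{3/2,4}(0,\ell_0)$, with no smallness required in that space, then $y\in X^4_\ell$ and $\ell\in C^1([0,T])$.*

**Remark 1.1 (comparison with [7, Theorem 1.1]).** The function $\rho$ blows up at $T$ and is constant on $[0,T-\tau]$, as required there. In [7], smallness is assumed in $W_0^{1,4}$ for $y_0$ and in $L^4$ for $\rho y_{i,d}$, which implies condition 2 by Hölder's inequality. That theorem also assumes that both sets $\mathcal O_{i,d}$ meet $\mathcal O$, and that

$$\text{(G1)}\quad \mathcal O_{1,d}=\mathcal O_{2,d}\qquad\text{or}\qquad\text{(G2)}\quad \mathcal O\cap\mathcal O_{1,d}\ne\mathcal O\cap\mathcal O_{2,d}.$$

We need none of these geometric assumptions.

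One point of the statement in [7] must be corrected. It asserts $y\in X^4_\ell$ and $\ell\in C^1([0,T])$ for all small $y_0\in W^{1,4}_0$. However, $y\in X^4_\ell$ forces $y_0\in W^{3/2,4}$ by the trace theorem, and Section 6 gives small data in $W_0^{1,4}$ for which both assertions fail. Theorem 1.1 therefore yields the entire conclusion of [7] for every datum for which it can hold. For the other data, it yields everything except this regularity at $t=0$.

Hierarchical control of evolution equations goes back to Lions [14], and its combination with Nash equilibria to Díaz and Lions [8]. For parabolic equations, exact controllability to trajectories was obtained by Araruna, Fernández-Cara and Santos [2] under (G1). With Guerrero, they treated (G2) in [1]. Such conditions are still imposed in recent one-dimensional work, for instance in [15].

The only earlier proof for the Stefan problem that we know of is the one in [7], which adapts [1]. It applies Carleman estimates to the adjoint states of both the leader and the followers, uses two matched weights depending on $\ell$, and removes the unwanted local terms case by case. It then constructs approximate controls, proves that they depend continuously on $\ell$, and passes to the limit after applying Schauder's theorem. We keep the three-step plan of [7], but need none of these arguments.

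### Step 1. Reduction to the optimality system

Write $L=\partial_t-\partial_x^2+a$ and $L^*=-\partial_t-\partial_x^2+a$. The norm of $L^p(Q_\ell)$ is denoted by $\|\cdot\|_p$, and controls and targets are extended by zero. Constants $C$ depend only on $T,\beta,\ell^*,\ell_0,B,\mathcal O$ and the bound on $a$. In particular, they do not depend on $\ell$, $\mu_i$, $\tau$ or the data.

We look for the interface in the set

$$\mathcal K=\{\ell\in W^{1,4}(0,T):\ \ell(0)=\ell_0,\ \ \|\ell'\|_{L^4(0,T)}\le r,\ \ |t\ell'(t)|\le1\text{ a.e.}\}.$$

The number $r$ is fixed by the next lemma, which is deduced from classical parabolic theory in Appendix A. Put $Y^2=H^1_0$ and $Y^4=W^{3/2,4}\cap H^1_0$.

**Lemma 1.1.** *If $r>0$ is small enough, every $\ell\in\mathcal K$ satisfies $\ell^*<\ell<B$, and the following hold.*

*(a) For $u$ in $X^2_\ell$ and in $X^4_\ell$ respectively,*

$$\|u\|_\infty+\|u_x(\ell(\cdot),\cdot)\|_{L^4(0,T)}\le C\|u\|_{X^2_\ell},\qquad \|u_x(\ell(\cdot),\cdot)\|_{C([0,T])}\le C\|u\|_{X^4_\ell}.$$

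*(b) For $p\in\{2,4\}$, the map $u\mapsto(Lu,u(\cdot,0))$ is an isomorphism from $X^p_\ell$ onto $L^p(Q_\ell)\times Y^p(0,\ell_0)$, and its inverse has norm at most $C$. The same holds for $u\mapsto(L^*u,u(\cdot,T))$, with $Y^p(0,\ell(T))$.*

*(c) For $u,\psi\in X^2_\ell$,*

$$\iint_{Q_\ell}(\psi Lu-uL^*\psi)=\Big[\int_0^{\ell(t)}u\psi\,dx\Big]_{t=0}^{t=T}.$$

As in [2, 7], the equilibrium is described by the optimality system

$$
\begin{cases}
Ly=f\mathbf 1_{\mathcal O}-\sum_{i=1}^2\mu_i^{-1}\phi^i\mathbf 1_{\mathcal O_i},& y(\cdot,0)=y_0,\\
L^*\phi^i=(y-y_{i,d})\mathbf 1_{\mathcal O_{i,d}},&\phi^i(\cdot,T)=0.
\end{cases}\tag{1.4}
$$

Its adjoint is

$$
\begin{cases}
L^*\psi=\sum_{i=1}^2\gamma^i\mathbf 1_{\mathcal O_{i,d}},&\psi(\cdot,T)=\psi^T,\\
L\gamma^i=-\mu_i^{-1}\psi\mathbf 1_{\mathcal O_i},&\gamma^i(\cdot,0)=0.
\end{cases}\tag{1.5}
$$

**Proposition 1.1.** *There is $\mu_*\ge1$ such that the following holds for $\mu_1,\mu_2>\mu_*$ and $\ell\in\mathcal K$. If $y_0,\psi^T$ are in $H^1_0$ and $f,y_{i,d}$ are in $L^2$, then (1.4) and (1.5) have unique solutions in $[X^2_\ell]^3$, and*

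$$\|y\|_{X^2_\ell}+\sum_i\|\phi^i\|_{X^2_\ell}\le C\Big(\|y_0\|_{H^1_0}+\|f\|_2+\sum_i\|y_{i,d}\|_2\Big).\tag{1.6}$$

*Moreover, $v_i=-\mu_i^{-1}\phi^i\mathbf 1_{\mathcal O_i}$, $i=1,2$, is the unique Nash equilibrium.*

*Proof.* Given $(v_1,v_2)$, define $y$ by (1.1) and $\phi^i$ by the second line of (1.4). The functional $J_i$ is convex in $v_i$. By Lemma 1.1(c), its gradient in that variable is $(\phi^i+\mu_iv_i)\mathbf 1_{\mathcal O_i}$. Hence the Nash equilibria are the fixed points of the affine map

$$(v_1,v_2)\longmapsto(-\mu_1^{-1}\phi^1\mathbf 1_{\mathcal O_1},\,-\mu_2^{-1}\phi^2\mathbf 1_{\mathcal O_2}),$$

and these correspond exactly to the solutions of (1.4).

By Lemma 1.1(b), the Lipschitz constant of this map in $L^2$ is at most $C/\mu_*$, which we make at most $1/2$. There is then a unique fixed point, and its norm is at most twice that of the image of $(0,0)$. This gives (1.6). The same contraction argument, applied to $\psi\in L^2(Q_\ell)$, solves (1.5). ∎

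### Step 2. Controllability for a prescribed interface

**Theorem 1.2.** *There are $\kappa,C_1>0$ and $\mu_0\ge\mu_*$ with the following property. If $\mu_1,\mu_2>\mu_0$, $\ell\in\mathcal K$ and $E<\infty$, then there is a control $f$ with $\|f\|_\infty\le C_1E$ for which the solution of (1.4) satisfies $y(\cdot,T)=0$.*

This follows by duality from an observability inequality.

**Theorem 1.3.** *There are $\kappa>0$ and $\mu_0\ge\mu_*$ such that, for $\mu_1,\mu_2>\mu_0$, $\ell\in\mathcal K$ and $\rho$ as in (1.3), every solution of (1.5) in $[X^2_\ell]^3$ satisfies*

$$\|\psi(\cdot,0)\|_{L^2(0,\ell_0)}+\sum_{i=1}^2\|\rho^{-1}\gamma^i\|_2\le C\|\psi\mathbf 1_{\mathcal O}\|_1.\tag{1.7}$$

The main simplification lies in the proof of (1.7). Consider the weight

$$\exp\Big(-\frac{K-s\eta(x)}{T-t}\Big),$$

where $\eta$ is strictly convex outside $\mathcal O$. The ordinary energy estimate for $L$ holds with this weight when $K\gg s^2$. The Carleman estimate for $L^*$ remains valid as long as $K\ll s^3$. We take $K=s^{5/2}$. The energy estimate then bounds $\gamma^i$ by $\mu_i^{-1}\psi$ in the norm in which $\psi$ is estimated, and no local term in $\gamma^i$ appears.

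Both estimates are of classical type. The Carleman method is that of Fursikov and Imanuvilov [11], and the weighted energy estimate is the one used for Gaussian bounds by Aronson [4]. Weights that satisfy an energy sign condition together with a commutator estimate also occur in the logarithmic convexity method of Phung [16] and Buffe and Phung [6]. Our contribution is to use the range $s^2\ll K\ll s^3$ to decouple (1.5). The use of an $L^1$ observation to obtain bounded controls comes from Fernández-Cara and Zuazua [10].

### Step 3. Recovering the Stefan condition

As in [9, 7], the interface is found as a fixed point. We apply Kakutani's theorem to the set of all null controls obeying the bound of Theorem 1.2, as is done for semilinear equations in [10]. Only weak compactness is then needed to pass to the limit in the controls.

Section 2 contains the two weighted estimates. Theorems 1.3, 1.2 and 1.1 are proved in Sections 3, 4 and 5 respectively. Section 6 discusses the regularity at $t=0$ and the scope of the method. No result of [7] is used.

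## 2. Carleman estimate

Choose an interval $\omega=(x_1,x_2)$ with $\overline\omega\subset\mathcal O$, and a function $\eta\in C^\infty([0,B])$ with

$$\eta(x)=\tfrac12(x+1)^2\ \text{ on }[0,x_1],\qquad \eta(x)=\tfrac12(B+1-x)^2\ \text{ on }[x_2,B].$$

Thus $\eta''=1$ outside $\omega$, while $\eta'\ge1$ on $[0,x_1]$ and $\eta'\le-1$ on $[x_2,B]$. For $s\ge1$, set

$$\sigma(x)=s^{5/2}-s\eta(x),\qquad \theta(t)=\frac1t+\frac1{T-t},\qquad \alpha=-\sigma\theta,\qquad w=e^{-\sigma/(T-t)}.$$

These functions do not depend on $\ell$. For all large $s$ we have

$$|\sigma'|^2\le\sigma,\qquad \max\sigma<\kappa<2\min\sigma,\qquad\text{where }\kappa:=\tfrac32s^{5/2}.\tag{2.1}$$

In this section, $C$ is independent of $s$. Double integrals with no indicated domain are over $Q_\ell$.

**Theorem 2.1.** *There is $s_0\ge1$ such that, for $s\ge s_0$, $\ell\in\mathcal K$ and $\psi\in X^2_\ell$,*

$$s^3\iint\theta^3e^{2\alpha}\psi^2\le C\iint e^{2\alpha}|L^*\psi|^2+Cs^{7/2}\iint_{\mathcal O\times(0,T)}\theta^3e^{2\alpha}\psi^2.\tag{2.2}$$

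*Proof.* Take $s$ so large that (2.1) holds. Both sides of (2.2) are continuous on $X^2_\ell$, so by density we may assume $\hat\psi\in C^\infty(\overline Q)$. Put $z=e^\alpha\psi$. This function and its $x$-derivatives are locally Lipschitz for $0<t<T$ and decay exponentially as $t\to0$ and $t\to T$. This justifies the integrations by parts below, and no terms arise at $t=0$ or $t=T$.

With $V=\alpha_x^2-\alpha_t$, we have

$$az-e^\alpha L^*\psi=Sz+Az,\qquad Sz=z_{xx}+Vz,\qquad Az=z_t-2\alpha_xz_x-\alpha_{xx}z.\tag{2.3}$$

Since $z$ vanishes on the lateral boundary, $z_t=0$ at $x=0$ and $z_t=-\ell'z_x$ at $x=\ell(t)$. Also $\iint(z_x^2)_t=-\int_0^T\ell'z_x^2|_{x=\ell(t)}\,dt$. Integration by parts therefore gives

$$
\begin{aligned}
\iint z_{xx}z_t&=-\frac12\int_0^T\ell'z_x^2\big|_{x=\ell(t)}\,dt,\\
-2\iint\alpha_xz_xz_{xx}&=\iint\alpha_{xx}z_x^2-\int_0^T\big[\alpha_xz_x^2\big]_{x=0}^{x=\ell(t)}\,dt,\\
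-\iint\alpha_{xx}zz_{xx}&=\iint\alpha_{xx}z_x^2-\frac12\iint\alpha_{xxxx}z^2,\\
\iint Vz\,Az&=\iint\Big(\alpha_xV_x-\frac12V_t\Big)z^2.
\end{aligned}
$$

Adding these identities, we obtain

$$
\begin{aligned}
\iint Sz\,Az={}&\iint\big(2\alpha_{xx}z_x^2+2\alpha_x^2\alpha_{xx}z^2+Rz^2\big)\\
&+\int_0^T\alpha_xz_x^2\big|_{x=0}\,dt+\int_0^T\Big(-\alpha_x-\frac{\ell'}2\Big)z_x^2\big|_{x=\ell(t)}\,dt,
\end{aligned}\tag{2.4}
$$

where $R=\frac12\alpha_{tt}-2\alpha_x\alpha_{xt}-\frac12\alpha_{xxxx}$.

Here $\alpha_x=s\theta\eta'$ and $\alpha_{xx}=s\theta\eta''$. The terms of (2.4) are estimated as follows.

- Both boundary integrals are nonnegative. Indeed, $\alpha_x>0$ at $x=0$, and $-\alpha_x\ge s\theta\ge1/t\ge|\ell'|$ at $x=\ell(t)>x_2$.
- Since $\theta\ge4/T$, $|\theta'|\le\theta^2$ and $|\theta''|\le2\theta^3$, we have $|R|\le Cs^{5/2}\theta^3$.
- Outside $\omega$, we have $\alpha_{xx}>0$ and $\alpha_x^2\alpha_{xx}\ge s^3\theta^3$. On $\omega$, we have $|\alpha_x|+|\alpha_{xx}|\le Cs\theta$.

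Now use $\|Sz+Az\|_2^2\ge\|Sz\|_2^2+2\iint Sz\,Az$. For large $s$ the term containing $R$ is absorbed, and

$$\|Sz\|_2^2+s^3\iint\theta^3z^2\le\|Sz+Az\|_2^2+C_*\iint_{\omega\times(0,T)}\big(s\theta z_x^2+s^3\theta^3z^2\big),\tag{2.5}$$

with $C_*$ independent of $s$ and $\ell$.

To remove the local gradient term, take $\chi\in C_c^\infty(\mathcal O;[0,1])$ with $\chi=1$ on $\omega$. Integration by parts in $x$, the bound $|V|\le Cs^{5/2}\theta^2$ and Young's inequality give

$$
\begin{aligned}
C_*\iint s\theta\chi z_x^2&=C_*\iint s\theta\Big[\Big(\frac{\chi''}2+\chi V\Big)z^2-\chi z\,Sz\Big]\\
&\le\|Sz\|_2^2+Cs^{7/2}\iint_{\mathcal O\times(0,T)}\theta^3z^2.
\end{aligned}
$$

Insert this in (2.5). By (2.3), $\|Sz+Az\|_2^2\le2\|e^\alpha L^*\psi\|_2^2+C\|z\|_2^2$. The last term is absorbed for large $s$, and (2.2) follows. ∎

The followers' equations only require the next lemma.

**Lemma 2.1.** *Assume (2.1). If $\ell\in\mathcal K$, $\gamma\in X^2_\ell$ and $\gamma(\cdot,0)=0$, then*

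$$\|w\gamma\|_2\le C\|wL\gamma\|_2.$$

*Proof.* Put $u=w\gamma$, so that $(w^2\gamma)_x\gamma_x=u_x^2-w_x^2\gamma^2$. Multiplying $L\gamma$ by $w^2\gamma$ and integrating over $(0,\ell(t))$, we find

$$\frac12\frac d{dt}\int u^2+\int u_x^2+\int\frac{\sigma-|\sigma'|^2}{(T-t)^2}\,u^2=\int(wL\gamma-au)\,u.$$

The third term is nonnegative by (2.1). Since $u(\cdot,0)=0$, Gronwall's inequality gives the result. ∎

## 3. Observability inequality

Fix once and for all $s\ge s_0$ satisfying (2.1). This also fixes $\kappa$. We first state the scalar estimate in terms of $w$.

**Lemma 3.1.** *For $\ell\in\mathcal K$ and $\psi\in X^2_\ell$,*

$$\|\psi(\cdot,0)\|_{L^2(0,\ell_0)}+\|w\psi\|_2\le C\big(\|wL^*\psi\|_2+\|\psi\mathbf 1_{\mathcal O}\|_1\big).\tag{3.1}$$

*Proof.* Let $\zeta(t)=\exp(-\kappa/\min\{T-t,T/2\})$. This function is Lipschitz, is a positive constant on $[0,T/2]$, and vanishes at $T$. We have

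$$e^\alpha\le w,\qquad\zeta\le w,\qquad w\le C(e^\alpha+\zeta),\qquad|\zeta'|\le Ce^\alpha,\qquad\theta^3e^{2\alpha}\le C\zeta.\tag{3.2}$$

The first four inequalities follow from $\kappa>\max\sigma$ and from the identity $e^\alpha=we^{-\sigma/t}$, which makes $e^\alpha$ and $w$ comparable for $t\ge T/2$. The last follows from $\zeta\ge e^{-\kappa\theta}$ and $\kappa<2\min\sigma$.

Set $I=\|e^\alpha\psi\|_2+\|\zeta\psi\|_\infty$, which is finite. The function $\zeta\psi\in X^2_\ell$ vanishes at $t=T$, and $L^*(\zeta\psi)=\zeta L^*\psi-\zeta'\psi$. Lemma 1.1(a),(b) and (3.2) give

$$\|\zeta\psi\|_\infty\le C\big(\|wL^*\psi\|_2+\|e^\alpha\psi\|_2\big).$$

Combining this with (2.2) and (3.2), we obtain

$$I^2\le C\|wL^*\psi\|_2^2+C\iint_{\mathcal O\times(0,T)}\zeta\psi^2\le C\|wL^*\psi\|_2^2+CI\,\|\psi\mathbf 1_{\mathcal O}\|_1.$$

By Young's inequality, $I$ is bounded by the right-hand side of (3.1). The left-hand side of (3.1) is at most $CI$, because $\zeta(0)>0$ and $w\le C(e^\alpha+\zeta)$. ∎

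### 3.1. Proof of Theorem 1.3

By (1.5) and Lemma 2.1,

$$\|wL^*\psi\|_2\le\sum_i\|w\gamma^i\|_2\le C\big(\mu_1^{-1}+\mu_2^{-1}\big)\|w\psi\|_2.\tag{3.3}$$

If $\mu_0$ is large enough, the term $\|wL^*\psi\|_2$ in (3.1) is therefore absorbed by the left-hand side. Using (3.3) once more, we get

$$\|\psi(\cdot,0)\|_{L^2(0,\ell_0)}+\sum_i\|w\gamma^i\|_2\le C\|\psi\mathbf 1_{\mathcal O}\|_1.$$

For every $\tau$ we have $\rho^{-1}\le e^{-\kappa/(T-t)}\le w$, so (1.7) follows. ∎

## 4. Null controllability for the linearized system

We prove Theorem 1.2. For $\psi^T\in H^1_0(0,\ell(T))$, solve (1.5) and define the linear form

$$M(\psi^T)=\sum_i\iint_{\mathcal O_{i,d}\times(0,T)}y_{i,d}\,\gamma^i-\int_0^{\ell_0}y_0\,\psi(\cdot,0)\,dx.$$

By (1.7), $|M(\psi^T)|\le C_1E\,\|\psi\mathbf 1_{\mathcal O}\|_1$. Hence $M$ depends only on the restriction of $\psi$ to $\mathcal O\times(0,T)$, and is bounded for the $L^1$ norm of that restriction. The Hahn–Banach theorem provides $f\in L^\infty(\mathcal O\times(0,T))$ with $\|f\|_\infty\le C_1E$ and

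$$\iint_{\mathcal O\times(0,T)}f\psi=M(\psi^T)\qquad\text{for all }\psi^T.$$

Let $(y,\phi^1,\phi^2)$ solve (1.4) with this $f$. Lemma 1.1(c), applied to $(\gamma^i,\phi^i)$, gives

$$-\frac1{\mu_i}\iint_{\mathcal O_i\times(0,T)}\phi^i\psi=\iint_{\mathcal O_{i,d}\times(0,T)}(y-y_{i,d})\gamma^i.$$

Applying Lemma 1.1(c) to $(y,\psi)$ and substituting these identities, we obtain

$$\int_0^{\ell(T)}y(\cdot,T)\,\psi^T\,dx=\iint_{\mathcal O\times(0,T)}f\psi-M(\psi^T)=0.$$

Since $\psi^T$ is arbitrary, $y(\cdot,T)=0$. ∎

## 5. Solving the multi-objective Stefan problem

We prove Theorem 1.1 with the following form of Kakutani's theorem [12]: *a set-valued map from a nonempty compact convex subset of a Banach space into itself has a fixed point if its graph is closed and its values are nonempty and convex.*

The set $\mathcal K$ is nonempty and convex. It is compact in $C([0,T])$, because its elements are uniformly Hölder continuous and both bounds on $\ell'$ are preserved under weak convergence in $L^4$.

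For $\ell\in\mathcal K$, call $f$ *admissible* if $\|f\|_\infty\le C_1E$ and the solution of (1.4) satisfies $y(\cdot,T)=0$. Define

$$\Lambda(\ell)=\Big\{t\mapsto\ell_0-\frac1\beta\int_0^ty_x(\ell(t'),t')\,dt'\ :\ f\text{ admissible}\Big\}.$$

This set is nonempty by Theorem 1.2. It is convex because $y$ is an affine function of $f$.

**• $\Lambda$ maps $\mathcal K$ into itself.** Let $f$ be admissible. Since $\rho\ge1$, (1.6) gives

$$\|y\|_{X^2_\ell}+\sum_i\|\phi^i\|_{X^2_\ell}\le CE.\tag{5.1}$$

By Lemma 1.1(a) and (1.4), it follows that

$$\|y\|_\infty+\sum_i\|\phi^i\|_\infty+\|Ly\|_\infty\le CE.\tag{5.2}$$

The function $ty$ vanishes at $t=0$, and $L(ty)=tLy+y$. Lemma 1.1(b) with $p=4$, together with uniqueness in $X^2_\ell$, shows that $\|ty\|_{X^4_\ell}\le CE$. By Lemma 1.1(a), every $m\in\Lambda(\ell)$ thus satisfies

$$\|m'\|_{L^4(0,T)}+\|tm'\|_{C([0,T])}\le C_2E.$$

Choose $\varepsilon_0$ with $C_2\sqrt{\varepsilon_0}\le\min\{r,1\}$. Then $\Lambda(\ell)\subset\mathcal K$.

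**• $\Lambda$ has a closed graph.** Let $\ell_n\to\ell$ and $m_n\to m$ uniformly, with $\ell_n\in\mathcal K$ and $m_n\in\Lambda(\ell_n)$. Let $f_n,y_n,\phi^i_n$ be corresponding controls and states.

Along a subsequence, $f_n\to f$ weakly-$*$ in $L^\infty$, and $\|f\|_\infty\le C_1E$. By (5.1), we may also assume that $\hat y_n$ and $\hat\phi^i_n$ converge weakly in $X^2$. They then converge uniformly, since $X^2$ embeds compactly in $C(\overline Q)$. Their limits define functions $y,\phi^i\in X^2_\ell$ with

$$y(\cdot,0)=y_0,\qquad y(\cdot,T)=\phi^i(\cdot,T)=0.$$

Any compact subset of $Q_\ell$ lies in $Q_{\ell_n}$ for large $n$, and $y_n\to y$, $\phi_n^i\to\phi^i$ uniformly on it. The equations (1.4) therefore pass to the limit in the sense of distributions in $Q_\ell$. Hence $f$ is admissible for $\ell$.

Finally, $U\mapsto U_\xi(1,\cdot)$ is a bounded linear map from $X^2$ to $L^2(0,T)$, so

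$$(y_n)_x(\ell_n(\cdot),\cdot)=\frac{(\hat y_n)_\xi(1,\cdot)}{\ell_n}\ \rightharpoonup\ \frac{\hat y_\xi(1,\cdot)}{\ell}=y_x(\ell(\cdot),\cdot)\quad\text{in }L^2(0,T).$$

Integrating over $(0,t)$ gives $m\in\Lambda(\ell)$.

**• Conclusion.** By Kakutani's theorem, there is $\ell\in\mathcal K$ with $\ell\in\Lambda(\ell)$. Take a corresponding control $f$ and states $y,\phi^1,\phi^2$, and put $v_i=-\mu_i^{-1}\phi^i\mathbf 1_{\mathcal O_i}$. Then (1.1) and (1.2) hold, and $y(\cdot,T)=0$. The pair $(v_1,v_2)$ is bounded by (5.2), and it is the unique Nash equilibrium by Proposition 1.1. Since $ty\in X^4_\ell$, Lemma 1.1(a) and (1.2) give $\ell\in C^1((0,T])$.

If also $y_0\in W^{3/2,4}(0,\ell_0)$, then (5.2) and Lemma 1.1(b) give $y\in X^4_\ell$. Lemma 1.1(a) and (1.2) then give $\ell\in C^1([0,T])$. This proves Theorem 1.1. ∎

## 6. Comments and conclusions

**• Regularity at the initial time.** Let $y_0\in W^{1,4}_0(0,\ell_0)$ equal $\epsilon(\ell_0-x)^{7/8}$ on $[\ell^*,\ell_0]$, where $\epsilon>0$. Such data can be arbitrarily small in $W^{1,4}_0$. Since $y_0'$ is unbounded, no solution lies in $X^4_\ell$. We show that, whatever the $L^2$ controls, no solution $y\in X^2_\ell$ with $\ell^*<\ell<B$ has $\ell\in C^1([0,T])$.

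Suppose that one does. Take a smooth $\chi\ge0$ that vanishes for $x\le\ell^*$ and equals $1$ on a neighborhood of $[\min\ell,\infty)$. The extension $u$ of $\chi y$ by zero satisfies

$$u_t-u_{xx}=h-\beta\ell'(t)\,\delta_{x=\ell(t)}\quad\text{in }\mathbb R\times(0,T),$$

where $h=-a\chi y-2\chi'y_x-\chi''y\in L^\infty(0,T;L^2(\mathbb R))$. The heat kernel $G_t$ has $L^2$ norm $O(t^{-1/4})$ and supremum $O(t^{-1/2})$. Duhamel's formula therefore yields

$$0=u(\ell(t),t)=\big(G_t*(\chi y_0)\big)(\ell(t))+O(t^{3/4})+O(t^{1/2}).$$

Restrict the convolution to $\sqrt t<\ell_0-x<2\sqrt t$. Since $\ell(t)-\ell_0=O(t)$, it is at least $c\,t^{7/16}$ for small $t$, with $c>0$. This is a contradiction. The correction in Remark 1.1 is thus forced by the problem itself.

**• Scope of the method.** The proof uses a function $\eta$ that is strictly convex, has no critical point outside $\mathcal O$, and decreases toward the boundary. Such a function always exists on an interval. In higher dimension its existence is a geometric restriction, and we make no claim there. Like [7], we do not treat the different game in which each follower anticipates the effect of its own deviation on the interface.

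## Appendix A. The heat equation in a non-cylindrical domain

We use the following classical facts on the fixed rectangle $Q$; see [13, Chapter II, Lemmas 3.3 and 3.4, and Chapter IV, Theorem 9.1].

**(P1)** The space $X^2$ embeds continuously in $C([0,T];H^1_0(0,1))$ and compactly in $C(\overline Q)$. The map $U\mapsto U_\xi$ is bounded from $X^4$ to $C(\overline Q)$.

**(P2)** Let $p\in\{2,4\}$, let $d>0$ be a constant, and let $b\in L^\infty(Q)$. The map $U\mapsto(U_t-dU_{\xi\xi}+bU,\ U(\cdot,0))$ is an isomorphism from $X^p$ onto $L^p(Q)\times Y^p(0,1)$. The norm of its inverse is bounded in terms of $d$, $T$ and $\|b\|_{L^\infty(Q)}$.

### Proof of Lemma 1.1

For $\ell\in\mathcal K$ we have $|\ell-\ell_0|\le rT^{3/4}$, so $\ell^*<\ell<B$ when $r$ is small.

(a) If $U\in X^2$, then for almost every $t$ the function $U_\xi(\cdot,t)$ has a zero. Therefore

$$\|U_\xi(\cdot,t)\|_{L^\infty}^2\le2\|U_\xi(\cdot,t)\|_{L^2}\|U_{\xi\xi}(\cdot,t)\|_{L^2}.$$

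Together with (P1), this gives

$$\|U_\xi\|_{L^4(0,T;L^\infty(0,1))}\le C\|U\|_{X^2}.\tag{A.1}$$

Since $u_x(\ell(t),t)=\hat u_\xi(1,t)/\ell(t)$, (a) follows from (A.1) and (P1).

(b) With $U=\hat u$, the chain rule gives

$$\widehat{Lu}=\big(U_t-\ell_0^{-2}U_{\xi\xi}+\hat aU\big)+\Big((\ell_0^{-2}-\ell^{-2})U_{\xi\xi}-\frac{\xi\ell'}{\ell}U_\xi\Big).$$

The second bracket has $L^p(Q)$ norm at most $Cr\|U\|_{X^p}$. For its last term, use $\|\ell'\|_{L^4}\le r$ together with (A.1) if $p=2$, and with (P1) if $p=4$. For small $r$, the statement for $L$ now follows from (P2) and a Neumann series. The argument uses only the bounds on $\ell-\ell_0$ and $\|\ell'\|_{L^4}$, so it applies to $L^*$ after reversing time.

(c) By the chain rule and (A.1), a function $u\in X^2_\ell$ has $u_t,u_x,u_{xx}\in L^2(Q_\ell)$. It vanishes on the lateral boundary, so its extension by zero belongs to $H^1(0,T;L^2(0,B))$. Hence, for $u,\psi\in X^2_\ell$ and almost every $t$,

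$$\frac d{dt}\int_0^{\ell(t)}u\psi=\int_0^{\ell(t)}(u_t\psi+u\psi_t),\qquad\int_0^{\ell(t)}(u_{xx}\psi-u\psi_{xx})=0.$$

Integration in time gives (c). ∎
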